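# Worst-Case Lifetime of Frozen Pre-Neuronal Sums in Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a network with scalar input, one hidden layer of width $m$, neural-tangent-kernel (NTK) parametrization and Gaussian initialization, trained by gradient flow on the square loss. Eguchi and Amaba observed that the normalized cumulative sums of its pre-neuronal parameters stay frozen during training. We determine how long this lasts in the worst case over bounded training data, which may depend on $m$. First, if the first $k$ derivatives of the activation have bounded variation, the sums stay frozen for time $o(m^{1/2-1/(4k)})$. Second, we show that this is optimal for every $k$. For ReLU, four data points make the sums drift at a time of order $m^{1/4}$. For $k\ge2$ and a piecewise smooth activation whose $k$-th derivative has a single jump, away from the origin, $k+2$ points make the sums diverge while the training outputs still follow the NTK. For softplus, GELU and SiLU, the worst-case lifetime of the weight and threshold sums together is $m^{1/2-o(1)}$.

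**Keywords:** Wide neural networks · Cumulative sum of parameters · Lower bounds · Sliding modes

## 1 Introduction

Jacot et al. [10] and Lee et al. [12] showed that a wide NTK-parametrized network trains like a linear model, with each parameter almost constant. Chizat et al. [3] traced this to the scaling of the model. For smooth models, Boix-Adserà and Littwin [2] found the sharp time horizon of the linearization, which corresponds to $\sqrt m$ at width $m$.

Eguchi and Amaba [7] proposed a finer observable: the sum of the parameters of the first $l$ neurons, divided by $\sqrt m$ and viewed as a process in $l/m$. For fixed data and fixed training time, they proved that these processes are tight and that their energy is conserved. From a derivative at time zero and from simulations, they concluded that the post-neuronal process moves and the pre-neuronal process does not. The sums therefore tell the two types of parameters apart.

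In this paper we ask how far in time this distinction extends, uniformly over bounded data. For activations with $k$ derivatives of bounded variation, we prove that the pre-neuronal process is frozen for time $o(m^{1/2-1/(4k)})$ (Theorem 1). For every $k$ we give an activation and data sets that attain this bound (Theorems 2 and 3). The lifetime thus depends on the smoothness of the activation, and it can be polynomially shorter than that of the linearization.

## 2 Related Works

**Time Horizon of Lazy Training.** The bounds in [2, 3] concern the outputs, and the matching example in [2] is a one-parameter quadratic model. We borrow from these papers the estimate that the parameter vector moves by $O(\sqrt t)$. For cumulative sums it gives only $O(\sqrt t)$, which does not imply freezing. The case $k=1$ of Theorem 1 is a routine use of the counting of activation changes in Du et al. [5]. Our contributions are the bounds for $k\ge2$ and the matching examples.

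**Finite-Width Corrections.** Dyer and Gur-Ari [6] and Huang and Yau [9] expand the kernel and the outputs in the inverse width. Proposition 1 is an expansion of this kind for the cumulative sums, with an error that is uniform in the data up to time nearly $\sqrt m$. Its leading term has the form of the Stokes drift in fluids [14]. Shvetsov et al. [13] study a drift of the mean weight, with theorems that hold at initialization.

**Knots and Clustered Inputs.** Williams et al. [16] describe the velocity field of the knots of a univariate ReLU network and show that data points can attract or repel them. Our ReLU example builds on this picture. Lai et al. [11] relate the least NTK eigenvalue to the spacing of the inputs. The separation of eigenvalues in Sect. A.3 is an instance of the flat limit studied by Barthelmé and Usevich [1]. We prove the version that we need.

## 3 Our Contribution

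As in [7], let

$$f(x;\theta)=\frac1{\sqrt m}\sum_{j=1}^m b_j\,\sigma(w_j\cdot\tilde x),\qquad w_j=(a_j,a_{0,j}),\quad \tilde x=(x,1),$$

with $\theta(0)\sim\mathrm N(0,I_{3m})$. Data $\{(x_i,y_i)\}_{i=1}^n$ are *admissible* if $|x_i|\le2$ and $|y_i|\le1$. They may depend on $m$, and $n$ is arbitrary.

Let $\mathcal S_k$ be the class of $\sigma\in C^{k-1}$ such that $\sigma^{(k-1)}$ is Lipschitz and $\sigma',\dots,\sigma^{(k)}$ have bounded variation on $\mathbb R$. We take $\sigma^{(k)}$ right-continuous. ReLU lies in $\mathcal S_1$, ELU lies in $\mathcal S_2$, and softplus, GELU and SiLU lie in every $\mathcal S_k$.

Put $r_i=f(x_i;\theta)-y_i$ and $L=\frac1n\sum_i r_i^2$. A solution of $\dot\theta=-\frac12\nabla L$ is an absolutely continuous path that satisfies, for almost every $t$,

$$\dot w_j=-\frac{b_j}{n\sqrt m}\sum_i r_i\chi_{ij}\tilde x_i,\qquad \dot b_j=-\frac1{n\sqrt m}\sum_i r_i\,\sigma(w_j\cdot\tilde x_i).\tag{1}$$

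Here $\chi_{ij}(t)$ is measurable and lies between the one-sided derivatives of $\sigma$ at $w_j(t)\cdot\tilde x_i$. Solutions exist by the theory of differential inclusions [8] and are unique when $k\ge2$. All our statements hold for all solutions simultaneously.

Define

$$W_{l/m}(t)=\frac1{\sqrt m}\sum_{j\le l}w_j(t),$$

and interpolate linearly to obtain $W_s(t)$ for $s\in[0,1]$. The first coordinate is the process $A^{(m)}(t)$ of [7], and the second is its analogue for the thresholds. We write $\Delta W_s(t)=W_s(t)-W_s(0)$. For a training time $T$ with

$$1\le T\le \sqrt m/(\log m)^4,\tag{2}$$

the relevant scale is

$$D_k=\frac{T^{2k/(2k-1)}}{\sqrt m}.$$

It equals one at $T=m^{\gamma_k}$, where $\gamma_k=\frac12-\frac1{4k}$.

**Theorem 1.** *Let $\sigma\in\mathcal S_k$ and $\eta>0$. There is a constant $C$ such that, for all large $m$, with probability at least $1-\eta$,*

$$\sup_{t\le T}\sup_s|\Delta W_s(t)|\le CD_k$$

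*for all admissible data and all $T$ satisfying (2).*

In the next three theorems $T=T_m\to\infty$, the constant $c$ depends only on $\sigma$, and convergence is in probability, uniformly in $s$.

**Theorem 2.** *Let $\sigma$ be ReLU and $T=o(m^{1/4})$. There are admissible data with four points such that $\Delta W_s(T)/D_1\to cs\,(1,-1)$, where $c>0$.*

**Theorem 3.** *Let $k\ge2$ and $\sigma\in\mathcal S_k$. Suppose that $\sigma^{(k)}-\kappa\mathbf 1_{[z_0,\infty)}$ is Lipschitz for some $\kappa\ne0$ and $z_0\ne0$. If $T$ satisfies (2), there are admissible data with $k+2$ points such that $\Delta W_s(T)/D_k\to cs\,(1,1)$, where $c\ne0$.*

One such activation is $\sigma(z)=(z-1)_+^k\mathrm e^{-z}$. It is non-negative and Lipschitz, as required in [7].

**Theorem 4.** *Let $\sigma$ be softplus, GELU or SiLU, and let $T\le m^{3/5}$. There are admissible data with two points such that $(\sqrt m/T)\,\Delta W_s(T)\to cs\,(0,1)$, where $c>0$.*

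Say that *freezing holds up to $T_m$* if $\sup_{t\le T_m}\sup_s|\Delta W_s(t)|\to0$ in probability for every sequence of admissible data.

**Corollary 1.**

(i) *For ReLU, freezing holds up to $T_m$ if and only if $T_m=o(m^{1/4})$.*

(ii) *For $\sigma$ as in Theorem 3, it holds if and only if $T_m=o(m^{\gamma_k})$.*

(iii) *For softplus, GELU and SiLU, it holds for $T_m=m^{1/2-\varepsilon}$ and fails for $T_m=\varepsilon\sqrt m$, for every $\varepsilon>0$.*

If $T/m^{\gamma_k}\to\infty$ in Theorem 3, then $A^{(m)}(T)$ is not even tight. Yet by Lemmas 2 and 3 below, every parameter moves by $o(1)$, and the training outputs stay within $o(1)$ of the NTK dynamics.

The examples use inputs that are close together, so that part of the residual survives for time $T$. In Theorem 3, two modes of the residual decay at different rates. The drift is proportional to the signed area swept out by their time integrals.

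ReLU needs another mechanism. Since $\sigma(z)-z/2$ is even, the neurons $(w,b)$ and $(-w,b)$ move in nearly opposite directions, and their contributions cancel in the sum. We break this symmetry as follows. The flow first piles knots onto a data point and then reverses. A much smaller residual, of order $1/T$, lets the knots of one orientation slip past the point and holds the others on it. The reversal pulls back only those that were held.

## 4 Conclusion

We found the worst-case lifetime $m^{1/2-1/(4k)}$ of the frozen pre-neuronal sums on each class $\mathcal S_k$, and showed that ReLU attains it for $k=1$. After this time, the motion of a cumulative sum no longer identifies the parameters as post-neuronal.

Our lower bounds concern gradient flow and data that depend on the width. We leave open the exact lifetime for ELU, whose singularity is at the origin, and the effect of a finite step size on the ReLU example.

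## A Proofs of Theorems 1–4

We write $\vartheta_j=(w_j,b_j)$. From now on, a parameter without a time argument denotes its initial value, and $\Delta$ denotes the increment from time zero. Put $N_j=1+|\vartheta_j|$. The symbol $\mathbf E$ refers to a standard Gaussian $\vartheta=(w,b)$, with $w=(a,a_0)$ and $N=1+|\vartheta|$.

On $\mathbb R^n$ we use $\langle p,q\rangle=\frac1n\sum_i p_iq_i$ and its norm $\|p\|$. Let $\Phi_p(w)=\frac1n\sum_i p_i\sigma(w\cdot\tilde x_i)$. The limiting and empirical kernels are the symmetric operators with

$$\|p\|_K^2=\langle p,Kp\rangle=\mathbf E\big[\Phi_p^2+|\nabla\Phi_p|^2\big],$$

$$\|p\|_{K_t}^2=\frac1m\sum_j\big[\Phi_p(w_j(t))^2+b_j(t)^2|\nabla\Phi_p(w_j(t))|^2\big].$$

In the second formula, $\chi_{ij}$ replaces $\sigma'$.

### A.1 Estimates About the Gradient Flow

**Lemma 1.** *Given $\eta>0$, there is $C$ such that the following holds with probability at least $1-\eta$ for large $m$. We have $\max_jN_j\le\log m$ and*

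$$\max_{l\le m}\Big|\frac1m\sum_{j\le l}\big(F(\vartheta_j)-\mathbf EF\big)\Big|\le\frac C{\sqrt m}\tag{3}$$

*for all functions*

$$F=P\,g(w\cdot\tilde x)\,h(w\cdot\tilde x')\qquad\text{and}\qquad F=N^2\,\mathbf 1\{|w\cdot\tilde x-z|\le\varepsilon N\}.$$

*Here $P\in\{1,b,b^2,ab,N^2\}$, $|x|,|x'|\le2$, $z\in\mathbb R$, $\varepsilon\ge0$, and $g,h\in\{1,\sigma,\sigma',\sigma''\}$, with $\sigma''$ omitted when $k=1$.*

*Proof.* We use a standard maximal inequality [15, Sects. 2.6 and 2.10, Theorem 2.14.1]. If a class is built by finitely many sums and products from VC-subgraph classes whose envelopes have all moments, then the expectation of $\sup_F|\sum_{j\le m}(F(\vartheta_j)-\mathbf EF)|$ is $O(\sqrt m)$.

Our class has this form. Each $g$ is a difference of monotone functions of at most linear growth, and each indicator describes two half-spaces in the variables $(w,N)$. The supremum of the partial sums is a submartingale in $l$, so Doob's inequality gives (3). The bound on $N_j$ is a Gaussian tail estimate. ∎

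We work on this event. Constants may depend on $\eta$, which is arbitrary.

Splitting into the shells $l\le N<l+1$ and bounding the volume of a slab in each gives $\mathbf E[N^2\mathbf 1\{|w\cdot\tilde x-z|\le\varepsilon N\}]\le C\varepsilon$. Integrating (3) in $z$, we obtain for every finite measure $\nu$

$$\frac1m\sum_jN_j^2\,\nu\big([w_j\cdot\tilde x-\varepsilon N_j,\ w_j\cdot\tilde x+\varepsilon N_j]\big)\le C\nu(\mathbb R)\,(\varepsilon+m^{-1/2}).\tag{4}$$

Taking $P=b$ and $P=ab$ in (3) shows that $f(\cdot\,;\theta(0))$ is bounded and Lipschitz on $[-2,2]$, uniformly in $m$.

**Lemma 2.** *We have $\dot r=-K_tr$, $\|r(t)\|\le C$ and $\int_0^\infty\|r\|_{K_t}^2\,\mathrm dt\le C$. For $t\le\sqrt m$,*

$$\frac1m\sum_j|\Delta\vartheta_j(t)|^2\le\frac{Ct}m,\qquad|\Delta\vartheta_j(t)|\le\frac{CN_jt}{\sqrt m}.$$

*Proof.* The function $\sigma$ is differentiable off a countable set, and an absolutely continuous function has zero derivative almost everywhere on each level set. Hence the chain rule holds with any choice of $\chi_{ij}$. It gives $\dot r=-K_tr$ and

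$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|r\|^2=-\|r\|_{K_t}^2=-|\dot\theta|^2.$$

With Cauchy–Schwarz, this proves all claims but the last. That one follows from $|\dot\vartheta_j(t)|\le Cm^{-1/2}(1+|\vartheta_j(t)|)$ and Grönwall's inequality. ∎

For $T$ satisfying (2), put

$$\|p\|_*^2=\|p\|_K^2+\|p\|^2/T,\qquad \bar r(t)=\mathrm e^{-tK}r(0).$$

**Lemma 3.** *Let $k\ge2$. Uniformly over admissible data,*

$$\int_0^T\big(\|r\|_*^2+\|\bar r\|_*^2\big)\,\mathrm dt\le C,\qquad\sup_{t\le T}\|r-\bar r\|^2+\int_0^T\|r-\bar r\|_*^2\,\mathrm dt=o(1).$$

*Proof.* By (3), $|\langle p,(K_0-K)p\rangle|\le C\|p\|^2/\sqrt m$. Since $\sigma'$ is bounded and Lipschitz, Lemma 2 gives, for $t\le T$,

$$\Big(\frac1m\sum_j\big|(\Phi_p,b\nabla\Phi_p)(\vartheta_j(t))-(\Phi_p,b\nabla\Phi_p)(\vartheta_j)\big|^2\Big)^{1/2}\le C\|p\|\,(\log m)\sqrt{T/m}.\tag{5}$$

We have $\|p\|\le\sqrt T\|p\|_*$ and $T\log m/\sqrt m\to0$. Therefore

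$$|\langle p,(K_t-K)q\rangle|\le o(1)\,\|p\|_*\|q\|_*.$$

The first claim now follows from Lemma 2 and the same dissipation identity for $\bar r$. For the second, integrate

$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|r-\bar r\|^2\le-\|r-\bar r\|_K^2+o(1)\,\|r-\bar r\|_*\|r\|_*.$$

By the first claim, the last term has integral $o(1)$. ∎

**Lemma 4.** *If $k\ge2$, then $\big(\mathbf E|\nabla^2\Phi_p|^2\big)^{1/2}\le CT^{1/(2k-1)}\|p\|_*$.*

*Proof.* Let $g_l$ be the component of Hermite degree $l$ of a function $g$, and let $H\ge1$.

First take $g=\mathbf 1_{[z,\infty)}$. Let $X,X'$ be standard Gaussians with correlation $\varrho=1-1/H$. As $X+X'$ and $X-X'$ are independent, $z$ separates $X$ from $X'$ with probability at most $CH^{-1/2}$. Thus

$$\sum_{l>H}\mathbf Eg_l^2\le C\sum_l(1-\varrho^l)\,\mathbf Eg_l^2=\frac C2\,\mathbf E\big(g(X)-g(X')\big)^2\le C'H^{-1/2}.$$

A function of bounded variation is a constant plus a finite signed mixture of such indicators, so it obeys the same bound. Apply this to the $(k-1)$-th derivative of $z\mapsto\sigma'(|\tilde x|z)$. Differentiation multiplies the normalized Hermite coefficient of degree $l$ by $\sqrt l$ and lowers the degree by one. Hence the tail sum for $\sigma'(w\cdot\tilde x)$ is at most $CH^{-\alpha}$, where $\alpha=k-\frac12>1$.

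By the triangle inequality, each coordinate $g$ of $\nabla\Phi_p$ has tail sum at most $C\|p\|^2H^{-\alpha}$. Summing dyadically,

$$\mathbf E|\nabla g|^2=\sum_l l\,\mathbf Eg_l^2\le H\,\mathbf Eg^2+C\|p\|^2H^{1-\alpha}.$$

Take $H=T^{1/\alpha}$. ∎

### A.2 Proof of Theorem 1

It suffices to consider $s=l/m$. By (1),

$$\dot W_{l/m}=-\frac1m\sum_{j\le l}b_j(t)\,\nabla\Phi_{r(t)}(w_j(t)).\tag{6}$$

Let $k=1$. Apply (4), with $\nu$ the total variation measure of $\sigma'$, and use Lemma 2. For $t\le T$ this gives

$$\frac1m\sum_jN_j^2\,|\chi_{ij}(t)-\sigma'(w_j\cdot\tilde x_i)|\le CT/\sqrt m.\tag{7}$$

Replacing $b_j(t)$ by $b_j$ in (6) costs $O(\sqrt{T/m})$. By (3), $\frac1m\sum_{j\le l}b_j\sigma'(w_j\cdot\tilde x_i)=O(m^{-1/2})$. Hence

$$\Delta W_{l/m}(t)=-\frac1n\sum_i\tilde x_i\int_0^t r_i\,\frac1m\sum_{j\le l}b_j\big(\chi_{ij}-\sigma'(w_j\cdot\tilde x_i)\big)\,\mathrm dt'+O\Big(\frac{T^{3/2}}{\sqrt m}\Big).\tag{8}$$

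By (7), this is $O(D_1)$.

For $k\ge2$, define $Q(p,q)=\mathbf E[\nabla^2\Phi_p\,\nabla\Phi_q]\in\mathbb R^2$. Lemma 4 gives

$$|Q(p,q)|\le CT^{1/(2k-1)}\|p\|_*\|q\|_*.\tag{9}$$

**Proposition 1.** *Let $k\ge2$ and assume (2). Uniformly in the data, in $s$ and in $t\le T$,*

$$\Delta W_s(t)=\frac s{\sqrt m}\int_0^t\!\!\int_0^{t_1}Q\big(\bar r(t_1),\bar r(t_2)\big)\,\mathrm dt_2\,\mathrm dt_1+O\Big(\frac T{\sqrt m}\Big)+o(D_k).$$

*Proof.* Write the summand of (6) as

$$b_j\nabla\Phi_r(w_j)+\Delta b_j\,\nabla\Phi_r(w_j(t))+b_j\nabla^2\Phi_r(w_j)\,\Delta w_j+b_j\mathcal R_j,$$

where $\mathcal R_j$ is the Taylor remainder. By Lemma 3, $\int_0^T\|r\|_*\,\mathrm dt\le C\sqrt T$.

The first term has average $O(m^{-1/2})$ by (3). By Cauchy–Schwarz, Lemma 2 and (3), the second has average at most

$$C\sqrt{T/m}\,\Big(\|r\|_K+\big(m^{-1/4}+\sqrt{T/m}\big)\|r\|\Big)\le C'\sqrt{T/m}\,\|r\|_*.$$

Both integrate to $O(T/\sqrt m)$.

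If $k\ge3$, then $|\mathcal R_j|\le C|\Delta w_j|^2$, and the last term contributes $O(T^2\log m/m)=O(T/\sqrt m)$. If $k=2$, put $\varepsilon=(T/m)^{1/3}$. The neurons with $|\Delta w_j|\le\varepsilon$ contribute $O(\varepsilon^2)$ to the average, by (4) for the variation of $\sigma''$. The others satisfy $|\mathcal R_j|\le C|\Delta w_j|\le C|\Delta w_j|^2/\varepsilon$ and contribute $O(\varepsilon^2\log m)$. By (2), $T\varepsilon^2\log m=o(D_2)$.

In the third term, replace $\Delta w_j(t_1)$ by

$$-\frac{b_j}{\sqrt m}\int_0^{t_1}\nabla\Phi_{r(t_2)}(w_j)\,\mathrm dt_2.$$

By (5), the error has root mean square $o(\sqrt{T/m})$ over $j$. By Lemma 4 and (3), $b_j\nabla^2\Phi_r(w_j)$ has root mean square at most $CT^{1/(2k-1)}\|r\|_*$. The replacement therefore costs $o(D_k)$.

By (3), replacing the resulting average over $j\le l$ by $sQ(r(t_1),r(t_2))$ costs $O(T^2/m)$. Finally, (9) and Lemma 3 allow us to replace $r$ by $\bar r$ at cost $o(D_k)$. ∎

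By (9) and Lemma 3, the main term is $O(D_k)$. This proves Theorem 1. ∎

### A.3 Proof of Theorem 3

Put $\delta=T^{-1/(2k-1)}$ and take the inputs $1,1+\delta,\dots,1+(k+1)\delta$. Let $\partial g(x)=g(x+\delta)-g(x)$. Identifying a function with its values at the inputs, define vectors independent of $\delta$ by

$$\langle p^{(l)},g\rangle=\partial^lg(1)\quad(0\le l<k),\qquad\langle q^{(1)},g\rangle=\partial^kg(1),\qquad\langle q^{(2)},g\rangle=\partial^kg(1+\delta).$$

Let $\mathcal U$ be the span of the $p^{(l)}$ and $\mathcal V$ the span of $q^{(1)},q^{(2)}$, so that $\mathbb R^{k+2}=\mathcal U\oplus\mathcal V$. The labels are $y=-c_0q^{(1)}$, with $c_0>0$ small enough for admissibility.

**The forms on $\mathcal V$.** Let $M^{[l]}$ be the $l$-fold convolution of $\mathbf 1_{[0,1]}$, and put $M=M^{[k]}$. For $q=q_1q^{(1)}+q_2q^{(2)}$, put $M_q=q_1M+q_2M(\cdot-1)$. Write

$$z=a+a_0,\qquad h=a\delta,\qquad\xi=(z_0-z)/h,\qquad\iota=(1,1).$$

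The $k$-th difference of a function $g$ with step $h$ equals $h^k\int g^{(k)}(z+h\xi')M(\xi')\,\mathrm d\xi'$. Moreover $\sigma^{(k+1)}$ is a point mass $\kappa$ at $z_0$ plus a bounded function. With the product rule for differences, this gives $\Phi_q=O(\delta^k)$ and

$$\nabla\Phi_q=\kappa\frac{h^k}{|h|}M_q(\xi)\,\iota+O(\delta^k),\qquad\nabla^2\Phi_q=-\kappa\frac{h^{k-1}}{|h|}M_q'(\xi)\,\iota\iota^{\top}+O(\delta^{k-1}).\tag{10}$$

The implied constants are polynomial in $|a|$. Let $\varphi$ be the density of $(a,z)$. Changing variables from $z$ to $\xi$, we get for $q,q'\in\mathcal V$

$$T\langle q,Kq'\rangle\to c_1\int M_qM_{q'},\qquad T\delta\,Q(q,q')\to c_2\,\iota\int M_q'M_{q'},\tag{11}$$

where

$$c_1=2\kappa^2\int|a|^{2k-1}\varphi(a,z_0)\,\mathrm da>0,\qquad c_2=-2\kappa^2\int\operatorname{sgn}(a)\,a^{2k-2}\varphi(a,z_0)\,\mathrm da.$$

Since $\varphi(\cdot,z_0)$ is a Gaussian centered at $z_0/2\ne0$, we have $c_2\ne0$.

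By symmetry, the first limit form in (11) has eigenvectors $q_\pm=q^{(1)}\pm q^{(2)}$. Its eigenvalues satisfy $\lambda_+>\lambda_->0$, because $\int M\,M(\cdot-1)>0$ while $\langle q^{(1)},q^{(2)}\rangle<0$.

The second limit form is antisymmetric. It is nonzero because

$$\int M'(\xi)M(\xi-1)\,\mathrm d\xi=(M^{[2k]})'(k+1)=M^{[2k-1]}(k+1)-M^{[2k-1]}(k)<0.$$

The last inequality holds since $M^{[2k-1]}$ decreases strictly on $[k-\frac12,2k-1]$.

**Lemma 5.** *We have*

$$\int_0^T\Big\|\bar r(t)-\frac{c_0}2\big(\mathrm e^{-\lambda_+t/T}q_++\mathrm e^{-\lambda_-t/T}q_-\big)\Big\|_*\,\mathrm dt=o(\sqrt T).$$

*Proof.* For $l<k$, the functions $\delta^{-l}(\Phi_{p^{(l)}},\nabla\Phi_{p^{(l)}})$ are bounded by a fixed polynomial in $|w|$ and converge almost everywhere. The first coordinates of the limits are $a^l\sigma^{(l)}(z)$, which are linearly independent. Together with (10), this gives, for $p\in\mathcal U$ and $q\in\mathcal V$,

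$$\|p\|\le C\delta^{1-k}\|p\|_K,\qquad|\langle p,Kq\rangle|\le C\delta^k\|p\|_K\|q\|.\tag{12}$$

By the min–max principle, $K$ has $k$ eigenvalues at least $c\delta^{2k-2}\gg1/T$ and two eigenvalues at most $C/T$. An eigenvalue $\lambda$ of the first kind contributes $O(\lambda^{-1/2})=o(\sqrt T)$ to the integral.

Let $p+q$ be a unit eigenvector with eigenvalue $\lambda\le C/T$. Pairing the eigenvalue equation with $p$ and using (12) gives $\|p\|_K\le C\delta^k$ and $\|p\|\le C\delta$. In particular $\|p\|_*=o(T^{-1/2})$. Pairing it with vectors of $\mathcal V$ shows that every limit point of $(T\lambda,q)$ is an eigenpair of the first limit form in (11). The two eigenvectors are orthogonal, so both eigenpairs occur.

Finally, $r(0)$ is a bounded constant vector plus $\frac{c_0}2(q_++q_-)+O(\delta)$, and constant vectors are orthogonal to $\mathcal V$. Expanding $\bar r$ in eigenvectors proves the claim. ∎

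Insert Lemma 5 into Proposition 1, using (9), (11) and $D_k=T/(\delta\sqrt m)$. We obtain

$$\frac{\Delta W_s(T)}{D_k}\to s\,\iota\,\frac{c_0^2c_2}4\Big(\int M_{q_+}'M_{q_-}\Big)\int_0^1\!\!\int_0^{\tau_1}\big(\mathrm e^{-\lambda_+\tau_1-\lambda_-\tau_2}-\mathrm e^{-\lambda_-\tau_1-\lambda_+\tau_2}\big)\,\mathrm d\tau_2\,\mathrm d\tau_1.$$

The last integrand is negative for $\tau_2<\tau_1$, so the coefficient of $s\iota$ is nonzero. ∎

### A.4 Proof of Theorem 2

We use constants $\lambda>0$ small, $\beta>\pi/2$ close to $\pi/2$, and $c_0>0$ small. Put

$$\delta=6\pi\lambda/T,\qquad d=T/\sqrt m,$$

so that $d=o(\delta)$ and $D_1=Td$. The inputs are $x_i=\tan\phi_i$, where

$$(\phi_1,\phi_2,\phi_3,\phi_4)=\big(-\tfrac\pi4-\delta,\ -\tfrac\pi4,\ -\tfrac\pi4+\delta,\ -\tfrac\pi4+\beta\big).$$

For $\tau\in[0,1]$, let

$$\bar u(\tau)=c_0\big(\mathrm e^{-3\lambda(\tau-1/2)}+\mathrm e^{-\lambda(\tau-1/2)}\big),\qquad\bar v(\tau)=c_0\big(\mathrm e^{-3\lambda(\tau-1/2)}-\mathrm e^{-\lambda(\tau-1/2)}\big).$$

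The labels are $y=2\sqrt2\,\big(\bar u(0),\ \bar v(0)-\bar u(0),\ -\bar v(0),\ 0\big)$.

We have $\bar u>|\bar v|$, and $\bar v$ changes from positive to negative at $\tau=\frac12$. Set

$$I_1=\int_0^{1/2}\bar v,\qquad I_2=-\int_{1/2}^1\bar v.$$

Then $I_1>I_2>0$, since $\bar v(\frac12-h)+\bar v(\frac12+h)=2c_0(\cosh3\lambda h-\cosh\lambda h)>0$ for $h>0$.

Put $e_i=(\sin\phi_i,\cos\phi_i)$ and $\rho_i=|\tilde x_i|r_i/4$. Define $u,v,R,G$ by

$$\rho=(-u,\ R+u-v,\ v,\ G).$$

**Lemma 6.** *The constants can be chosen so that, for some $c>0$ and all large $m$, uniformly in $(\log T)^2\le t\le T$,*

$$(u,v)(t)=(\bar u,\bar v)(t/T)+o(1),\qquad c\delta\le R\le C\delta,\qquad c\delta\le-G\le C\delta.$$

*Proof.* By (3), (7) and Lemma 2,

$$\dot\rho_i=-\frac{|\tilde x_i|^2}4\sum_l\big(\Theta(|\phi_i-\phi_l|)+O(d)\big)\rho_l,\qquad\Theta(\phi)=\frac{\sin\phi+2(\pi-\phi)\cos\phi}{2\pi}.$$

Here $\Theta$ is the NTK on unit vectors, computed from the arc-cosine formulas [4]. We have $\Theta(\phi)=1-\phi/(2\pi)+O(\phi^2)$, and $|\tilde x_i|^2=2+O(\delta)$ for $i\le3$. Up to errors $o(\delta)+O(\delta(|R|+|G|))$, expansion gives

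$$\begin{aligned}
\dot R&=-\tfrac32\big[R+\Theta(\beta)G-\tfrac\delta{6\pi}(v-u)\big], &\qquad \tfrac{\mathrm d}{\mathrm dt}\big(u+\tfrac R3\big)&=-\tfrac\delta{6\pi}(2u+v),\\
\dot G&=-\tfrac{|\tilde x_4|^2}4\big[\Theta(\beta)R+G-\delta\,\Theta'(\beta)(u+v)\big], & \tfrac{\mathrm d}{\mathrm dt}\big(v-\tfrac R3\big)&=-\tfrac\delta{6\pi}(u+2v).
\end{aligned}$$

All four variables are bounded. As $|\Theta(\beta)|<1$, the system on the left is exponentially stable, so $|R|+|G|\le C(\mathrm e^{-ct}+\delta)$. The errors therefore have integral $o(1)$ over $[0,T]$.

The initial output is Lipschitz, so $(u+\frac R3,v-\frac R3)$ starts at $(\bar u,\bar v)(0)+O(\delta)$. The system on the right now gives the first claim.

For $t\ge(\log T)^2$, Duhamel's formula gives $(R,G)=\delta(\bar R,\bar G)(t/T)+o(\delta)$, where

$$\bar R+\Theta(\beta)\bar G=\frac{\bar v-\bar u}{6\pi},\qquad\Theta(\beta)\bar R+\bar G=\Theta'(\beta)(\bar u+\bar v).$$

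At $\beta=\pi/2$ and $\lambda=0$, we have $\Theta=\frac1{2\pi}$, $\Theta'=-\frac12$ and $\bar v=0$. There

$$\Big(1-\frac1{4\pi^2}\Big)(\bar R,\bar G)=\bar u\,\Big(\frac1{12\pi},\ \frac1{12\pi^2}-\frac12\Big).$$

By continuity, $\bar R>0>\bar G$ on $[0,1]$ for all nearby $\beta$ and $\lambda$. ∎

Fix $i\le3$ and put $e_i'=(\cos\phi_i,-\sin\phi_i)$. For a neuron, with its index suppressed, define the orientation $\varsigma=\operatorname{sgn}(w\cdot e_i')$ and

$$Z(\tau)=-\frac{\varsigma\,w(\tau T)\cdot e_i}{d\,|b|},\qquad Y=\varsigma\operatorname{sgn}(b)\int_0^1\rho_i(\tau T)\big(\chi_i(\tau T)-\sigma'(w\cdot e_i)\big)\,\mathrm d\tau.$$

Since $\int_0^T|G|\le C$, the fourth point contributes $O(d)=o(D_1)$ to (8). Thus

$$\frac{\Delta W_{l/m}(T)}{D_1}=-\sum_{i\le3}e_i\,\frac1{md}\sum_{j\le l}\varsigma_{ij}|b_j|Y_{ij}+o(1).\tag{13}$$

Call a neuron *near* $i$ if $|w\cdot e_i|\le C_1dN$, with $C_1$ large. By Lemma 2, $Y$ is bounded, and it vanishes unless the neuron is near $i$. A near neuron is *$\varepsilon$-regular* if $|b|\ge\varepsilon$, $|w\cdot e_i'|\ge\varepsilon$, $N\le1/\varepsilon$, and $Z(0)$ has distance at least $\varepsilon$ from $\{0,\pm I_1\}$.

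**Lemma 7.** *There are deterministic, bounded, compactly supported functions $\mathcal Y_i^{\pm,\pm}$ such that, for each $\varepsilon>0$ and uniformly over $\varepsilon$-regular neurons,*

$$Y=\mathcal Y_i^{\varsigma,\operatorname{sgn}b}(Z(0))+o(1).$$

*They do not depend on $\varsigma$, except that $\mathcal Y_3^{+,+}-\mathcal Y_3^{-,+}=I_2\mathbf 1_{(-I_1,0)}$.*

*Proof.* Since $d=o(\delta)$, the values $\chi_l$ with $l\ne i$ are constant on $[0,T]$ for a regular neuron. They equal one exactly when $\varsigma(l-i)>0$. By (1),

$$Z'=\frac{b(\tau T)}{|b|}\,V,\qquad V=\varsigma\sum_l\rho_l\chi_l\,e_l\cdot e_i,$$

and the prefactor tends to $\operatorname{sgn}b$.

Let $\tau\ge(\log T)^2/T$. By Lemma 6, $V=\bar V_{i-1}+o(1)$ on $\{Z<0\}$ and $V=\bar V_i+o(1)$ on $\{Z>0\}$, where

$$(\bar V_0,\bar V_1,\bar V_2,\bar V_3)=(0,\bar u,\bar v,0).$$

At $Z=0$, $V$ lies between its two one-sided values. For $i=3$ and $Z>0$, Lemma 6 also gives the sign of $V$:

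$$V=G\cos(\beta-\delta)>0\quad\text{if }\varsigma=+,\qquad V=-R+O(\delta^2)<0\quad\text{if }\varsigma=-.\tag{14}$$

The paths $Z$ are uniformly Lipschitz. Along any sequence of $\varepsilon$-regular neurons, a subsequence of paths therefore converges uniformly. The limit has velocity $\operatorname{sgn}(b)\bar V_{i-1}$ below zero, velocity $\operatorname{sgn}(b)\bar V_i$ above zero, and a velocity between these at zero. We identify it in each case.

- **$i=1$, $b>0$, or $i=3$, $b<0$.** The path never reaches zero. In the second case this uses $\int_0^\tau\bar v>0$.
- **$i=1$, $b<0$, or $i=2$, $b>0$.** The velocity decreases across zero. The distance between two solutions cannot grow, so the path is unique.
- **$i=2$, $b<0$.** The path reaches zero only if $0<Z(0)<I_1$. It does so before time $\frac12$, when both velocities are negative. It crosses and never returns.
- **$i=3$, $b>0$.** The path reaches zero only if $-I_1<Z(0)<0$. It then arrives at a time $\tau_*\in(0,\frac12)$, stays until time $\frac12$, and never becomes positive.

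Only in the last situation does the limit equation fail to determine the path. There we apply (14) before passing to the limit.

If $\varsigma=+$, the actual path reaches zero at time $\tau_*+o(1)$, when both one-sided velocities are positive. It enters $\{Z>0\}$ and stays there by (14). Hence the limit has $Z(1)=0$.

If $\varsigma=-$, then (14) keeps the actual path in $\{Z\le0\}$. Fix $h>0$. For large $m$, both one-sided velocities are negative on $[\frac12+h,1]$. The path is thus negative after time $\frac12+h$ and has velocity $\bar v+o(1)$. Letting $h\to0$ shows that the limit has $Z(1)=-I_2$.

In every case the limit is determined by $Z(0)$, $\varsigma$ and $\operatorname{sgn}b$. Finally, the equation for $Z'$ gives

$$Y=Z(1)-Z(0)-\operatorname{sgn}(b)\int_0^1\bar V+o(1),$$

where $\bar V$ is the limit velocity on the starting side of zero. Define $\mathcal Y$ by this expression for the limit path. It vanishes when that path never reaches zero. The subsequence argument gives continuity off $\{0,\pm I_1\}$ and uniform convergence. ∎

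The slab estimate before (4) shows that $d^{-1}\mathbf E[|b|\mathbf 1\{\text{near}\}]$ is bounded. It also shows that $d^{-1}\mathbf E[|b|\mathbf 1\{\text{near, not }\varepsilon\text{-regular}\}]\to0$ as $\varepsilon\to0$, uniformly in $m$. By Lemma 7 and Markov's inequality, we may replace $Y$ by $\mathcal Y$ in (13).

The summands are then independent and identically distributed in $j$, with variance $O(d)$. Since $md\to\infty$, Kolmogorov's inequality lets us replace them by their mean, uniformly in $l$. The variable $d|b|Z(0)$ is standard Gaussian and independent of $(\varsigma,b)$. Therefore

$$\frac1d\,\mathbf E\big[\varsigma|b|\,\mathcal Y_i^{\varsigma,\operatorname{sgn}b}(Z(0))\big]\to\frac1{\sqrt{2\pi}}\,\mathbf E\Big[\varsigma b^2\int\mathcal Y_i^{\varsigma,\operatorname{sgn}b}\Big]=\frac{I_1I_2}{4\sqrt{2\pi}}\,\mathbf 1\{i=3\}.$$

As $e_3\to(-1,1)/\sqrt2$, Theorem 2 holds with $c=I_1I_2/(8\sqrt\pi)$. ∎

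### A.5 Proof of Theorem 4

For these activations, all derivatives of positive order are bounded, and $\sigma(z)-z/2$ is even and strictly increasing in $|z|$.

Put $\delta=T^{-1/2}$ and take the data $(\delta,-1)$ and $(-\delta,1)$. Write $r=(p+q,p-q)$ and $\xi=(\xi_0,\xi_1)=(p,\delta q)$. Then $\Phi_r=\xi_0\Psi_0+\xi_1\Psi_1$, where

$$\Psi_0=\frac{\sigma(a_0+a\delta)+\sigma(a_0-a\delta)}2\to\sigma(a_0),\qquad\Psi_1=\frac{\sigma(a_0+a\delta)-\sigma(a_0-a\delta)}{2\delta}\to a\sigma'(a_0).$$

These functions and their first three derivatives converge, and are $O(1+|w|)$ uniformly in $\delta$. With $F_\alpha=\nabla_\vartheta(b\Psi_\alpha)$, the flow reads

$$\dot\vartheta_j=-\frac1{\sqrt m}\sum_\alpha\xi_\alpha F_\alpha(\vartheta_j(t)),\qquad\dot p=-(\mathcal G\xi)_0,\qquad\dot q=-\delta(\mathcal G\xi)_1,$$

where $\mathcal G_{\alpha\alpha'}=\frac1m\sum_j(F_\alpha\cdot F_{\alpha'})(\vartheta_j(t))$.

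As long as $\max_j|\Delta\vartheta_j|\le m^{-1/10}$, the law of large numbers and parity in $a$ give $\mathcal G=\operatorname{diag}(g_0,g_1)+o(1)$ in probability, with $g_0,g_1>0$. The identity $\frac12\frac{\mathrm d}{\mathrm dt}(p^2+q^2)=-\xi\cdot\mathcal G\xi$ then gives $\int|\xi|\,\mathrm dt\le C\sqrt T$. Hence $|\Delta\vartheta_j|\le C(\log m)^2\sqrt{T/m}=o(m^{-1/10})$, and these bounds persist on all of $[0,T]$.

Since $q(0)=1+O(\delta)$, the equations for $p$ and $q$ now yield $\int_0^T|p|=o(\sqrt T)$ and $q(\tau T)\to\mathrm e^{-g_1\tau}$. Thus $\int_0^T\xi_1=(\ell+o(1))\sqrt T$, where $\ell=(1-\mathrm e^{-g_1})/g_1$.

Taylor expansion gives

$$\Delta\vartheta_j(T)=-\frac1{\sqrt m}\sum_\alpha F_\alpha(\vartheta_j)\int_0^T\xi_\alpha+\frac1m\sum_{\alpha,\alpha'}\big((\nabla F_\alpha)F_{\alpha'}\big)(\vartheta_j)\int_0^T\!\!\int_0^{t_1}\xi_\alpha(t_1)\xi_{\alpha'}(t_2)\,\mathrm dt_2\,\mathrm dt_1,$$

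up to an error $O((\log m)^C(T/m)^{3/2})$. Sum over $j\le l$, divide by $\sqrt m$, and apply Kolmogorov's inequality.

The $w$-coordinates of $F_\alpha$ are centered, so the first term contributes $O(\sqrt{T/m})$ in probability. This and the Taylor error are $o(T/\sqrt m)$. In the second term, only $\alpha=\alpha'=1$ survives. Since $(\nabla F_1)F_1=\frac12\nabla|F_1|^2$, Gaussian integration by parts gives

$$\frac{\sqrt m}T\,\Delta W_s(T)\to\frac{s\ell^2}4\,\mathbf E\Big[w\,\big((1+a^2)\sigma'(a_0)^2+a^2\sigma''(a_0)^2\big)\Big].$$

The first coordinate vanishes by parity. As $\sigma'-\frac12$ is odd and $\sigma''$ is even, the second equals $\frac{s\ell^2}2\mathbf E[a_0(\sigma'(a_0)-\frac12)]$. This expectation is positive. ∎

### A.6 Proof of Corollary 1

Theorem 1 gives all the positive statements. For (iii), choose $k$ with $\gamma_k>\frac12-\varepsilon$.

For the converse in (ii), pass to a subsequence on which $T_m\ge\varepsilon m^{\gamma_k}$, and apply Theorem 3 with $T=\varepsilon m^{\gamma_k}$. The failure in (iii) is Theorem 4 with $T=\varepsilon\sqrt m$.

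For the converse in (i), suppose that freezing holds and that $T_m\ge\varepsilon_0m^{1/4}$ along a subsequence. For each fixed $\varepsilon\le\varepsilon_0$, take the data of Sect. A.4 with $T=\varepsilon m^{1/4}$. Then $D_1=\varepsilon^2$, so $\Delta W_1(T)/D_1\to0$ in probability along the subsequence. By a diagonal argument, the same holds for some $\varepsilon_m\to0$ with $\varepsilon_mm^{1/4}\to\infty$. This contradicts Theorem 2. ∎
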